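\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined,noend]{algorithm2e}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{hyp}[theorem]{Hypothesis}

\newcommand{\F}{\mathsf{F}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\softoh}{\widetilde{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\rank}{rank}
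\DontPrintSemicolon

\title{Correcting low-rank and sparse errors\\ in matrix products and inverses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give Monte Carlo algorithms that correct an $n\times n$ matrix product
or inverse, over any field, when the error is the sum of an unknown matrix
of rank $\rho$ and an unknown matrix with $k$ nonzero entries. The
algorithms of \citet{Roc18} and their successors pay for each wrong entry,
so a dense error of rank one costs them a full recomputation. Apart from
logarithmic factors and linear algebra on thin matrices, we reduce the
product problem to correcting $(\rho+1)k+\rho n$ wrong entries. This falls
to $k+\rho n$ if the $k$ positions are random and $\rho k$ is below $n^2$ by
a polylogarithmic factor. For dense inputs over a fixed finite field, we
prove matching reductions for the first bound and for this threshold,
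assuming that learning parity with low noise is hard. Our bounds for dense
inputs extend to inverses, with an extra term $r^\omega$ in which $r$ counts
only the rows or columns of the sparse part. We also show that an inverse
with at most a constant number $s$ of errors in each row can be corrected
at essentially the cost of multiplying an $n^{1-2^{1-s}}\times n$ matrix by
an $n\times n$ matrix. The previous bound for this case was $n^\omega$.
\end{abstract}

\section{Introduction}

The result of a large computation may reach us damaged, whether by faulty
hardware, by a noisy channel, or by a server that we have no reason to
trust. For a matrix product, the test of \citet{Fre79} reveals the damage in
nearly linear time. \emph{Error correction} asks for more: using only the
input and the damaged output, produce the right answer for less than the
cost of starting over.

\citet{GLL17} and \citet{Roc18} showed how to do this when few entries are
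wrong. That is a good description of faults in storage or transmission, but
faults \emph{during} a computation tend to spread. In the fully recursive
Strassen--Winograd algorithm, a wrong value for the single product
$a_{11}b_{11}$ shifts all $n^2$ output entries by the same amount. Likewise,
changing one entry of $A$ will typically change every entry of $A^{-1}$.
In both examples the error is dense and has rank one.

We therefore allow an error of the form
\begin{equation}\label{eq:split}
  E=L+S,\qquad \rank L\le\rho,\qquad \#S=k,
\end{equation}
where $\#S$ is the number of nonzero entries of $S$. The computational
problem itself is unchanged. Our algorithms are not told $L$, $S$, $\rho$ or
$k$, and their bounds hold for every decomposition of $E$ at once. Thus the
cost is governed by the \emph{rigidity} of $E$ in the sense of
\citet{Val77}, and the earlier setting is the case $\rho=0$.

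\subsection{Our results}

Write $\omega$ for a feasible exponent of matrix multiplication, and
$\mu(\beta)$ for the exponent of multiplying an $n^\beta\times n$ matrix by
an $n\times n$ matrix. It is now known that $\mu(\beta)=2$ for $\beta\le1/2$
and that $\mu(1)\le9/4$. Our bounds are stated through an \emph{effective
error count} $K$, defined in Section~\ref{sec:prelim}. It equals $k$ when
$\rho=0$. For $\rho\ge1$ it satisfies
\[
K=\begin{cases}
\softoh(\rho k+\rho n)&\text{always,}\\
\softoh(k+\rho n)&\text{for random positions, if }\rho k\le n^2/\log^{O(1)}n.
\end{cases}
\]
In the second case only the positions in $S$ are random. Their values, and
the matrix $L$, are arbitrary.

\paragraph{Products}
Let $A,B,C\in\F^{n\times n}$ have $t$ nonzero entries in all, and let
$E=C-AB$. Take any algorithm which corrects $k$ wrong entries at a cost
$\T(n,t,k)$ that satisfies mild growth conditions. Theorem~\ref{thm:mul}
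finds $E$, in factored form, with
\[
  \softoh\bigl(\T(n,\;t+\rho n,\;K)+n\rho^{\omega-1}\bigr)
\]
operations. Taking $\rho=0$ shows that, up to logarithmic factors, we are
never slower than the algorithm we started from, whether that is Roche's or
a later one. For dense inputs and $K=\softoh(n^{1+\beta})$ we obtain $AB$
explicitly with $O(n^{\mu(\beta)+\epsilon})$ operations.

For example, $O(n^{2+\epsilon})$ operations remove an error of rank
$n^{1/4}$ together with $n^{5/4}$ errors in arbitrary positions. They also
remove an error of rank $n^{0.49}$ together with $n^{1.5}$ errors in random
positions. The earlier bounds are $n^\omega$ in both cases, as soon as the
low-rank part is dense. Table~\ref{tab} gives the general exponents.

The factor $\rho$ in the worst case appears to be necessary. Assume that
learning parity with low noise is hard over a fixed finite field. Then the
first exponent in the table cannot be lowered without a faster randomized
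algorithm for rectangular multiplication. Under the same assumption, random
positions with $\rho k\ge n^{2+\epsilon}$ make correction as hard as a full
product (Theorem~\ref{thm:lower}).

\begin{table}[t]
\centering
\begin{tabular}{l|l|l|l}
Problem & Errors & Earlier & Here\\ \hline
Product & $L+S$, any positions & $\mu(1)$ & $\mu(\min(1,a+\max(0,b-1)))$\\
Product & $L+S$, random positions, $a+b<2$ & $\mu(1)$ & $\mu(\max(a,b-1))$\\
Inverse & as above, with $S$ in $n^c$ rows & $\mu(1)$
  & the larger of the above and $c\,\mu(1)$\\
Inverse & at most $s=O(1)$ in each row & $\mu(1)$ & $\mu(1-2^{1-s})$
\end{tabular}
\caption{Exponents of $n$ for dense inputs, with $\rho=n^a$ and $k=n^b$.
The earlier bounds are for dense $L$ or, in the last line, for errors that
meet every row and column.}
\label{tab}
\end{table}

\paragraph{Inverses}
Now let $A$ be invertible and $E=A^{-1}-B$. \citet[Theorem~8.3]{Roc18} pays
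an extra $r^\omega$, where $r$ is the smaller of the numbers of wrong rows
and wrong columns. This term is $n^\omega$ if just one row and one column
are entirely wrong, or if each row and column has a single error. We improve
on it in two ways.

First, if $K=\softoh(n^{1+\beta})$, then Theorem~\ref{thm:inv} finds $E$ with
$\softoh(n^{\mu(\beta)+\epsilon}+r^\omega)$ operations, where $r$ now counts
only the rows or columns of $S$.

Second, suppose that each row of $E$ has at most $s$ nonzero entries, for a
constant $s$. Corollary~\ref{cor:spread} finds $E$ with
\[
  O\bigl(n^{\mu(1-2^{1-s})+\epsilon}\bigr)
\]
operations. The exponent is $2$ for $s\le2$, below $2.084$ for $s=3$, and
below $2.161$ for $s=4$. It is less than $\mu(1)$ for every $s$, unless
$\mu(1)=2$. The method also handles $O(n)$ errors in random positions, and
it corrects the solution of a nonsingular system $AX=R$ that has at most $s$
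errors per column.

We do not remove the term $r^\omega$ for all error patterns. Nor do we speed
up product correction when the best decomposition has $L=0$.

\paragraph{Domains}
The field is arbitrary and arithmetic is exact. The inverse algorithms draw
random elements from a subset of $\F$ of size $n^{O(1)}$. If $\F$ is too
small, they work in an extension of degree $O(\log n)$, which costs only a
polylogarithmic factor.

\subsection{Related work}

Correcting $k$ entries of a product is equivalent to multiplying matrices
whose product has $k$ nonzero entries. In the worst case over positions,
\citet[Theorem~7.1]{Roc18} needs $\softoh(n+k+t\sqrt k)$ operations, or
$\softoh(n^2+k^{\omega-2}n^{4-\omega})$ for dense inputs. \citet{ABFK24}
improved both bounds. \citet{BGGW25} gave another algorithm and observed
that the dense bound is optimal relative to rectangular multiplication. More
recently, \citet{Gra26} studied deterministic algorithms, \citet{BFN26}
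allowed small numerical noise, and \citet{ANV26} passed the exponent $4/3$
for sparse nonnegative integer matrices. None of these bounds benefits from
low rank.

\citet{DHPR19} extended Roche's methods to LU factorization. They asked
whether the solution of a linear system can be corrected without further
information from the server. Theorem~\ref{thm:spread} answers this for
square right-hand sides with a constant number of errors per column.

An error of low rank alone is easily removed by a random projection. Sums
$L+S$ are the subject of robust principal component analysis
\citep{CLMW11}, which works over the reals under incoherence assumptions.
The closest work without such assumptions is that of \citet{BKW17}. Given a
real matrix $E$ \emph{explicitly}, they find in polynomial time a matrix of
rank $O(\rho\log n)$ that differs from $E$ in $O(\rho^2k\log n)$ entries.
For us, writing down $E$ is the whole problem. We borrow their outer loop,
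which samples rows and discards those that the sample explains, together
with the symmetry argument for random samples that goes back to
\citet{Cla95}.

Subsampling at geometrically decreasing rates is familiar from
\citet{VV86}. Guessing a set of coordinates that contains the errors is the
idea of information set decoding \citep{Pra62}, and \citet{BGM10} guess
unions of blocks to learn sparse parities. Our lower bound uses the fact
that a low-rank matrix plus sparse noise can be pseudorandom, which is also
the basis of the trapdoored matrices of \citet{VZ25} and \citet{BN25}.

\section{Overview}

\paragraph{Products}
We can multiply $E=C-AB$ by a thin matrix on either side without forming
$E$. Using only such products, we proceed as follows.
\begin{enumerate}
\item Compute $EV$ for a random matrix $V$ with $\softoh(\rho)$ columns.
\item Sample $\softoh(\rho)$ rows. Express most rows of $EV$ in terms of
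  the sampled ones, and subtract the same combinations from the rows of $E$.
\item Use a second sample to find the columns where most of the residual
  lies. Set these columns aside, if there are not too many.
\item Repeat on the other rows, and then on the columns that were set aside.
\item Pass what remains to an algorithm for sparse errors.
\end{enumerate}
A linear relation among a few rows of $EV$ need not hold among the same rows
of $E$. Section~\ref{sec:screen} shows that it fails in only a few columns.
Section~\ref{sec:deflate} turns this into a bound on the total residual, and
Section~\ref{sec:mul} completes the algorithm.

\paragraph{Inverses}
Here we can multiply by $EA$ and $AE$, but not by $E$. In
Section~\ref{sec:inv} we find a space of dimension $\softoh(\rho+r)$ that
contains the columns of $E$. Inverting one matrix of that size then gives
access to $E$ itself.

When the errors meet every row, such a space is too large to help. In
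Section~\ref{sec:spread} we instead guess a block of coordinates that
contains one error of a column, eliminate that block, and recurse with
smaller blocks. The block sizes shrink fast enough that trying all guesses
costs less than one inversion, and all columns share the same eliminations.

\section{Notation and preliminaries}\label{sec:prelim}

We count field operations, including zero tests, and operations on words of
$O(\log n)$ bits. The notation $\softoh$ hides powers of $\log n$.
\emph{With high probability} means with probability $1-n^{-c}$, for any
constant $c$ fixed in advance. We assume $n\ge2$ and put
$\lambda=\lceil\log_2n\rceil+4$. Submatrices are written $M_{\cI,\cJ}$, with
$*$ for all indices, and a single subscript selects rows.

We take $\omega>2$ to be feasible, so that multiplication, inversion and
echelon forms of $n\times n$ matrices cost $O(n^\omega)$. In bounds with a
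slack $\epsilon$, we choose $\omega$ within $\epsilon/2$ of $\mu(1)$.

\begin{fact}[\citealp{LR83}; see {\citealp[Section~2.2]{BGGW25}}]
\label{f:rect}
The function $\mu$ is convex and nondecreasing, $\mu(0)=2$, and
$\mu(\beta')\le\mu(\beta)+\beta'-\beta$ for $\beta\le\beta'$. Fix
$\beta\in[0,1]$ and $\epsilon>0$. If all three dimensions of a matrix product
are $\softoh(n)$, and two of them have product $\softoh(n^{1+\beta})$, then
it costs $O(n^{\mu(\beta)+\epsilon})$ operations.
\end{fact}

In particular $\mu(\beta)\ge\mu(1)-1+\beta\ge1+\beta(\mu(1)-1)$, and so
\begin{equation}\label{eq:absorb}
  n\rho^{\omega-1}=O(n^{\mu(\beta)+\epsilon})
  \quad\text{whenever }\rho=\softoh(n^\beta).
\end{equation}
For numerical values only, we use that over every field $\mu(1/2)=2$ and
$\mu(\beta)\le1+\beta+1/(4\beta)$ for $\beta\ge1/2$
\citep{Ope26,Uzn26,ABZ26}.

\begin{fact}[{\citealp{ABFK24}; \citealp[Theorem~2]{BGGW25}}]\label{f:ham}
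Fix $\beta\in[0,1]$ and $\epsilon>0$. A product with $O(n^{1+\beta})$ wrong
entries can be corrected by a randomized algorithm with
$O(n^{\mu(\beta)+\epsilon})$ operations. Given $\mu(1/2)=2$, a product with
$k$ wrong entries can also be corrected with $O((n+t+k)^{4/3+\epsilon})$
operations.
\end{fact}

\begin{fact}[{\citealp{Fre79}; \citealp[Lemma~4.1]{Roc18}}]\label{f:frei}
Multiplying a matrix by $O(\log n)$ random $0/1$ vectors identifies its
nonzero rows with high probability. In particular it tests whether the
matrix is zero.
\end{fact}

It remains to define $K$. For $\rho\ge1$ put $\gamma=1/(10^6\rho\lambda^5)$;
we have not optimized this. Call a nonempty submatrix of $S$ \emph{crowded}
if at least a fraction $\gamma$ of its entries are nonzero. Let $\Delta$ be
the largest number of positions in a crowded submatrix. Put $\Delta=0$ if
there is none, or if $\rho=0$. The \emph{effective error count} of the
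decomposition \eqref{eq:split} is
\[
  K=k+\Delta+\rho n .
\]

\begin{lemma}\label{l:K}
Let $\rho\ge1$. Then $K=\softoh(\rho k+\rho n)$. If positions are marked
independently with probability $\eta\le\gamma/6$, then with probability
$1-O(1/n)$ every $S$ supported on the marked positions has
$K=\softoh(\eta n^2+\rho n)$.
\end{lemma}
\begin{proof}
The first claim holds because $\Delta\le k/\gamma$. For the second, recall
that a binomial variable is at least $x$ with probability at most $2^{-x}$,
provided that $x$ is at least six times its mean. So
$k\le6\eta n^2+\lambda$, except with probability $2^{-\lambda}$.

Consider a submatrix with side lengths $v\ge u\ge4\lambda/\gamma$. It has at
least $\gamma uv$ marked positions with probability at most
$2^{-\gamma uv}\le n^{-4v}$. For each $v$ there are at most $2vn^{2v}$ such
submatrices. Hence, except with probability $O(n^{-2})$, every crowded
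submatrix has a side shorter than $4\lambda/\gamma$, and
$\Delta\le4\lambda n/\gamma=\softoh(\rho n)$.
\end{proof}

\section{Screening columns}\label{sec:screen}

Suppose that most columns of a matrix lie in a space of small dimension. We
want to span nearly all of them without knowing which are the exceptions, or
how many there are. Sparse random combinations of the columns achieve this.
At the right density they often avoid every exception, while still meeting
any somewhat larger set of columns.

Given a rank bound $\bar\rho$, put $h=200(\bar\rho+\lambda)$ and
$d=\lambda h$. A \emph{probe} for $\bar\rho$ is a random $0/1$ matrix with
$d$ columns and independent entries. For each $j=1,\dots,\lambda$, it has
$h$ columns whose entries equal $1$ with probability $2^{-j}$. Put
$\delta=e^{-3\lambda}\le n^{-3}$.

\begin{lemma}\label{l:screen}
Let $M$ have at most $n$ columns, and suppose that deleting some $q$ of them
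leaves rank at most $\bar\rho$. Let $V$ be a probe for $\bar\rho$. With
probability at least $1-\delta$, at most $3q$ columns of $M$ lie outside the
column space of $MV$.
\end{lemma}
\begin{proof}
Call the $q$ columns exceptional and the others ordinary. Let $N=2^{j-1}$ be
the least power of two with $N\ge\max(q,1)$. Then $j\le\lambda$ and
$N-1\le2q$. Reveal one at a time the $h$ columns $v$ of $V$ that have
density $\pi=2^{-j}$. Call $v$ clean if it vanishes at the exceptional
indices. This has probability at least $1-q\pi\ge1/2$, independently of the
other entries of $v$. Let $\cW$ be the span of the vectors $Mv$ for the
clean $v$ seen so far. It lies in the span of the ordinary columns, so
$\dim\cW\le\bar\rho$.

Suppose that at least $N$ ordinary columns lie outside $\cW$, and fix $N$ of
them. Condition on the next $v$ being clean and on its entries at all other
ordinary indices. These entries contribute some vector $w$ to $Mv$. If
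$w\notin\cW$, then $Mv\notin\cW$ whenever $v$ selects none of the $N$
columns, which has probability at least $1-N\pi=1/2$. If $w\in\cW$, then
$Mv\notin\cW$ whenever $v$ selects exactly one of them, which has
probability $N\pi(1-\pi)^{N-1}\ge1/4$. Altogether, $\dim\cW$ grows with
probability at least $1/8$.

The dimension can grow at most $\bar\rho$ times. So the probability that $N$
or more ordinary columns are still outside $\cW$ at the end is at most
$\Pr[\mathrm{Bin}(h,1/8)\le\bar\rho]$. The mean $h/8$ exceeds $2\bar\rho$, so
the Chernoff bound makes this at most $e^{-h/64}\le\delta$. Otherwise at
most $q+N-1\le3q$ columns lie outside $\cW$, which is contained in the
column space of $MV$.
\end{proof}

\section{Removing the low-rank part}\label{sec:deflate}

In this section $E$ is a black box, which we may multiply by a matrix on
either side. We do not try to find $L$, which need not be unique. It is
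enough to find any matrix $UW$ of small rank for which $E-UW$ is sparse.
Algorithm~\ref{a:deflate} does so. We call an iteration of its outer loop a
\emph{pass}, and an iteration of its inner loop a \emph{round}.

\begin{algorithm}[htbp]
\caption{\texttt{Deflate}$(E,\bar\rho)$}\label{a:deflate}
\KwIn{Black box for $E\in\F^{n\times n}$, and a rank bound $\bar\rho\ge1$}
\KwOut{Matrices $U,W$ with inner dimension $\softoh(\bar\rho)$}
$\cJ\gets\{1,\dots,n\}$;\quad $p\gets2d$\;
\While{$\cJ\ne\emptyset$}{
  $\cI\gets\{1,\dots,n\}$;\quad $\cJ'\gets\emptyset$\;
  \For{$2\lambda$ rounds, stopping early if $\cI=\emptyset$}{
    $Z\gets E_{\cI,\cJ}V$, for a fresh probe $V$\;
    $\cP\gets$ a list of $p$ independent uniform elements of $\cI$\;
    $\cG\gets\{i\in\cI: Z_i\text{ is in the row space of }Z_\cP\}$\;
    Find $T$ with $Z_\cG=TZ_\cP$\;
    $\cP'\gets$ a second such list\;
    $\cQ\gets$ the columns in which $E_{\cG,\cJ}-TE_{\cP,\cJ}$ is nonzero
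      in some row of $\cP'\cap\cG$\;
    \lIf{$\#\cQ\le\#\cJ/(4\lambda)$}{$\cJ'\gets\cJ'\cup\cQ$}
    Record $(\cG,T,E_{\cP,\cJ})$;\quad $\cI\gets\cI\setminus\cG$\;
  }
  \For{each record of this pass}{
    Append to $U$ the matrix $T$, placed in the rows $\cG$\;
    Append to $W$ the matrix $E_{\cP,\cJ\setminus\cJ'}$, placed in the
      columns $\cJ\setminus\cJ'$\;
  }
  $\cJ\gets\cJ'$\;
}
\Return{$U,W$}
\end{algorithm}

The \emph{residual} $D$ of a round has rows $\cI$ and columns $\cJ$. It
equals $E_{\cG,\cJ}-TE_{\cP,\cJ}$ in the rows $\cG$ and is zero in the other
rows. The algorithm computes only the rows of $D$ that are listed in $\cP'$.

\begin{lemma}\label{l:round}
Let $E=L+S$ with $\rank L\le\bar\rho$ and $\#S=k$. Condition on the history
before a round, and put $\sigma=\#S_{\cI,\cJ}/\#\cI$. Then
\begin{enumerate}
\item[(a)] $\Ex\,\#(\cI\setminus\cG)\le\#\cI/2$;
\item[(b)] $\Ex\,\#\cQ\le6p\sigma+\delta\,\#\cJ$;
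\item[(c)] $\Ex\,\#D_{\cI,\cJ\setminus\cQ}\le6k+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $i$ be one more independent uniform element of $\cI$. Among any $p+1$
rows of $Z$, at most $d$ lie outside the span of the others. By symmetry
$\Pr[i\notin\cG]\le d/(p+1)<1/2$, which proves (a).

Next let $\cP''$ be a list of $m$ uniform elements of $\cI$, independent of
each other and of $\cP$ and $V$. Form $M$ by stacking $E_{\cP,\cJ}$ and
$E_{\cP'',\cJ}$. Each row of $D_{\cP''}$ has the form $yM$ for some $y$ with
$yMV=0$. For rows in $\cG$ this is the definition of $T$, and for the others
we take $y=0$. It follows that $D_{\cP''}$ vanishes in every column where
$M$ has a vector from the column space of $MV$.

Delete from $M$ the columns where $S$ is nonzero in one of the listed rows.
What remains is part of $L$, so it has rank at most $\bar\rho$. The expected
number of deleted columns is at most $(p+m)\sigma$. Since $M$ is independent
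of $V$, Lemma~\ref{l:screen} gives
\begin{equation}\label{eq:cols}
  \Ex[\text{number of nonzero columns of }D_{\cP''}]
  \le3(p+m)\sigma+\delta\,\#\cJ .
\end{equation}
Taking $\cP''=\cP'$ proves (b).

For (c), take $\cP''=(\cP',i)$. For each of the $p+1$ places in this list,
count the columns in which that row of $D_{\cP''}$ is nonzero and the other
$p$ rows are zero. These counts sum to at most the number of nonzero columns
of $D_{\cP''}$. The matrix $D$ is determined by $V$ and $\cP$, so by symmetry
all the counts have the same expectation. The count for the last place is
$\#D_{i,\cJ\setminus\cQ}$. Hence \eqref{eq:cols} gives
\[
  \Ex\,\#D_{i,\cJ\setminus\cQ}
  \le\frac{3(2p+1)\sigma+\delta\,\#\cJ}{p+1}\le6\sigma+\delta n .
\]
Multiplying by $\#\cI$ proves (c).
\end{proof}

Part (c) is the point of the second sample. Subtracting sampled rows can
multiply the number of errors by about $p$, but outside $\cQ$ the expected
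increase is only a constant factor.

\begin{theorem}\label{thm:deflate}
Let $E$ satisfy \eqref{eq:split}, with $1\le\rho\le n$ and
$\rho\le\bar\rho\le2\rho$. Algorithm~\ref{a:deflate} uses $O(\log^2n)$
products of $E$ or $E^T$ with an $n\times\softoh(\rho)$ matrix, and
$\softoh(n\rho^{\omega-1})$ further operations. Its output has inner
dimension $\softoh(\rho)$, and with probability at least $3/4$,
\[
  \#(E-UW)\le2\lambda^2(\Delta+60k+10).
\]
\end{theorem}
\begin{proof}
Each pass ends with $\#\cJ'\le2\lambda\cdot\#\cJ/(4\lambda)=\#\cJ/2$. So
there are at most $\lambda$ passes and $2\lambda^2$ rounds. A round uses one
product to obtain $Z$, and one to obtain the rows $\cP$ and $\cP'$ of $E$.
It then computes an echelon form of $Z_\cP$ and a constant number of
products with dimensions $n$, $O(d)$ and $O(d)$. It adds $p$ to the inner
dimension. Since $p\le800\rho\lambda^2$, the cost claims follow.

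Call a round crowded if $S_{\cI,\cJ}$ is crowded. There are three bad events.
\begin{itemize}
\item Some pass ends with $\cI\ne\emptyset$. By Lemma~\ref{l:round}(a), this
  has probability at most $\lambda n2^{-2\lambda}<0.01$.
\item Some round that is not crowded has $\#\cQ>\#\cJ/(4\lambda)$. In such a
  round $\sigma<\gamma\,\#\cJ$. By Lemma~\ref{l:round}(b) and Markov's
  inequality, the probability is at most
  $2\lambda^2\cdot4\lambda(6p\gamma+\delta)<0.05$.
\item The sum of $\#D_{\cI,\cJ\setminus\cQ}$ over all rounds exceeds
  $20\lambda^2(6k+1)$. By Lemma~\ref{l:round}(c), this has probability at
  most $0.1$.
\end{itemize}
Suppose that none of them occurs. The sets $\cG\times(\cJ\setminus\cJ')$,
one for each round and with $\cJ'$ taken at the end of its pass, then
partition the positions of $E$. On each of these sets, $E-UW$ agrees with
the residual of that round. A crowded round contributes at most
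$\#\cI\cdot\#\cJ\le\Delta$ nonzero entries. Any other round has
$\cQ\subseteq\cJ'$, so it contributes at most $\#D_{\cI,\cJ\setminus\cQ}$.
Summing over the rounds gives the bound.
\end{proof}

\section{Product correction algorithm}\label{sec:mul}

By a \emph{sparse corrector} we mean an algorithm that takes $A,B,C$ and a
bound $k\ge\#(C-AB)$, and returns $C-AB$ with probability at least $2/3$.
Let $\T(n,t,k)$ bound its cost when all dimensions are at most $n$ and the
inputs have at most $t$ nonzero entries. We read all arguments as at least
$1$. We assume that $\T$ is nondecreasing, that $\T(n,t,k)\ge n+t+k$, and
that $\T(2n,2t,2k)=O(\T(n,t,k))$. Polylogarithmic factors in the arguments
then change $\T$ by only a polylogarithmic factor.

Algorithm~\ref{a:mul} calls the corrector on the identity
\[
  (C-AB)-UW=C-\begin{bmatrix}A&U\end{bmatrix}\begin{bmatrix}B\\W\end{bmatrix}.
\]
Since the parameters are unknown, it runs all guesses side by side.

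\begin{algorithm}[htbp]
\caption{\texttt{CorrectProduct}$(A,B,C)$}\label{a:mul}
\KwIn{Matrices $A,B,C\in\F^{n\times n}$}
\KwOut{$U,W,D$ such that, with high probability, $C-AB=UW+D$}
\For{$\bar\rho\in\{0,1,2,4,\dots,2^\lambda\}$ and
  $\bar k\in\{1,2,4,\dots,4^\lambda\}$, in $\Theta(\log n)$ independent
  copies each, all interleaved}{
  $(U,W)\gets\texttt{Deflate}(C-AB,\bar\rho)$, or empty matrices if
    $\bar\rho=0$\;
  $D\gets$ output of the sparse corrector on $[\,A\ \ U\,]$,
    $\left[\begin{smallmatrix}B\\W\end{smallmatrix}\right]$, $C$ and $\bar k$\;
  \lIf{$C-AB-UW-D$ passes the zero test}{stop all copies and \Return{$U,W,D$}}
}
\end{algorithm}

\begin{theorem}\label{thm:mul}
Let $A,B,C\in\F^{n\times n}$ have $t$ nonzero entries in all. Take any
decomposition \eqref{eq:split} of $C-AB$ with $0\le\rho\le n$, and let $K$ be
its effective error count. With high probability, Algorithm~\ref{a:mul}
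returns $U,W,D$ with $C-AB=UW+D$, after
\[
  \softoh\bigl(\T(n,t+\rho n,K)+n\rho^{\omega-1}\bigr)
\]
operations.
\end{theorem}
\begin{proof}
There are only polylogarithmically many copies. By Fact~\ref{f:frei}, with
high probability none of them accepts a wrong answer. It therefore suffices
to find one pair of guesses for which a copy succeeds, with constant
probability, within the stated cost. If $\rho=0$, take $\bar\rho=0$ and the
least $\bar k\ge k$.

Otherwise take $\rho\le\bar\rho\le2\rho$. Take the least $\bar k$ that is at
least the smaller of $n^2$ and the bound in Theorem~\ref{thm:deflate}, so
that $\bar k=\softoh(K)$. A black-box product is computed as $CV-A(BV)$, or
by the transposed formula. Each of these three multiplications has
$t+\softoh(\rho n)$ nonzero inputs and $\softoh(\rho n)$ outputs. We perform
it by running the sparse corrector with a zero candidate, repeating until
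the result passes the zero test. Since $\rho n\le K$, this costs
$\softoh(\T(n,t+\rho n,K))$ and is correct with high probability.

With probability at least $3/4$, Theorem~\ref{thm:deflate} makes $\bar k$ a
valid bound for the last call to the corrector. That call has dimensions
$\softoh(n)$ and $t+\softoh(\rho n)$ nonzero inputs, so it is within the
stated cost. So is the final test.
\end{proof}

\begin{cor}\label{cor:mul}
Fix $\beta\in[0,1]$ and $\epsilon>0$. If $K=\softoh(n^{1+\beta})$, then $AB$
can be computed explicitly with $O(n^{\mu(\beta)+\epsilon})$ operations. For
any $K$, the factored form can be computed with $O((n+t+K)^{4/3+\epsilon})$
operations. Both statements hold with high probability.
\end{cor}
\begin{proof}
In the first case $\rho=\softoh(n^\beta)$. Use Fact~\ref{f:rect} for the
black-box products, and let each copy also multiply out $UW$. Then $C-UW$ is
a candidate with $\softoh(n^{1+\beta})$ wrong entries, to which
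Fact~\ref{f:ham} applies with an arbitrarily small increase in the exponent.
The remaining cost is covered by \eqref{eq:absorb}. For the second
statement, use the sparse bound of Fact~\ref{f:ham} and note that
$n\rho^{\omega-1}\le(\rho n)^{\omega/2}$.
\end{proof}

Together with Lemma~\ref{l:K}, this gives the first two lines of
Table~\ref{tab}.

\subsection{Conditional optimality}

Fix a finite field. A \emph{noise matrix of rate $\eta$} has independent
entries, each uniform with probability $\eta$ and zero otherwise. The
following is the low-noise form of the learning parity with noise
assumption; compare \citet{Ale03}. It is used only in this subsection.

\begin{hyp}\label{h:lpn}
Fix $0<\nu<1$, and let $m\le\rho^{O(1)}$ and $\eta\ge\rho^{-\nu}$. Let
$G\in\F^{m\times\rho}$, $x\in\F^\rho$ and $u\in\F^m$ be uniform, and let $e$
be a noise vector of rate $\eta$. Circuits of size $\rho^{O(1)}$ distinguish
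$(G,Gx+e)$ from $(G,u)$ only with advantage $\rho^{-c}$, for every constant
$c$ and all large $\rho$.
\end{hyp}

\begin{theorem}\label{thm:lower}
Assume Hypothesis~\ref{h:lpn}. Fix $0<a<1$, $0\le b<2$ and $\tau\ge2$, and
put $\rho=\lceil n^a\rceil$. Consider a randomized algorithm that is given
$A,B,C$ with $C-AB=L+S$ and $\rank L\le\rho$, and must return $AB$ in time
$O(n^\tau)$ with probability at least $2/3$.
\begin{enumerate}
\item[(a)] Suppose that it does so whenever $\#S\le n^b$. Then for every
  $0\le\beta<\min(1,a+\max(0,b-1))$, an $\lceil n^\beta\rceil\times n$ matrix
  can be multiplied by an $n\times n$ matrix in randomized time
  $\softoh(n^\tau)$.
\item[(b)] Suppose that $a+b>2$, and that it does so when $S$ is a noise
  matrix of rate $n^{b-2}$. Then two $n\times n$ matrices can be multiplied
  in randomized time $\softoh(n^\tau)$.
\end{enumerate}
\end{theorem}
\begin{proof}
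For (a), put $m=\lceil n^\beta\rceil$. We pad $m\times n$ matrices with zero
rows. If $\beta\le a$, then $AB$ has rank at most $\rho$, and we simply take
$C=0$. Otherwise $\beta<a+b-1$, and we can choose $\nu<1$ with
$\beta+1-a\nu<b$.

Let $M=GX+S$, where $G\in\F^{m\times\rho}$ and $X\in\F^{\rho\times n}$ are
uniform and $S$ is a noise matrix of rate $\rho^{-\nu}$. The expectation of
$\#S$ is $o(n^b)$. So on input $(A,B,AB+M)$ the algorithm returns $AB$ with
probability at least $2/3-o(1)$. Replacing the $n$ columns one at a time,
Hypothesis~\ref{h:lpn} shows that $M$ is indistinguishable from a uniform
$m\times n$ matrix.

For any fixed $A$ and $B$, a circuit of polynomial size can run the
algorithm up to its time limit and compare the result with $AB$. The success
probability is therefore still $2/3-o(1)$ when $M$ is uniform. But then
$AB+M$ is itself uniform, and we can generate it without knowing $AB$.
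Repetition and Fact~\ref{f:frei} complete the proof.

For (b), use the same argument with $m=n$ and $\nu=(2-b)/a<1$.
\end{proof}

\section{Inverse correction algorithm}\label{sec:inv}

Let $A$ be invertible and $E=A^{-1}-B$, so that
\[
  EA=\Id-BA,\qquad AE=\Id-AB .
\]
The matrices $E$ and $EA$ have the same nonzero rows and the same column
space. We use two tools from Roche's algorithm. The second needs an element
$\theta$ of order at least $n$, which random sampling provides with high
probability.

\begin{fact}[{\citealp{CKL13}; \citealp[Lemma~8.2]{Roc18}}]\label{f:ckl}
Given an $n\times w$ matrix of rank $w$, one can find $w$ independent rows,
and invert the matrix that they form, with $\softoh(n^2+w^\omega)$
operations and with high probability.
\end{fact}

\begin{fact}[{\citealp[Theorem~5.2 and Section~6]{Roc18}}]\label{f:interp}
Let $b\le2n$ and $V_b=(\theta^{ij})_{0\le i<n,\,0\le j<2b}$, and let $M$ have
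$n$ columns and at most $n$ rows. Then $MV_b$ can be computed from $M$ with
$\softoh(n^2)$ operations. At the same cost, $MV_b$ yields a matrix that
agrees with $M$ in every row having at most $b$ nonzero entries.
\end{fact}

Algorithm~\ref{a:inv} has three stages. The first confines the error to
$O(r)$ rows and builds a black box for it. The second makes the error
sparse. The third is Roche's loop, with rectangular multiplication.

\begin{algorithm}[htbp]
\caption{\texttt{CorrectInverse}$(A,B,\bar\rho)$}\label{a:inv}
\KwIn{$A,B\in\F^{n\times n}$ with $A$ invertible, and a rank bound
  $\bar\rho\ge1$}
\KwOut{A candidate for $A^{-1}$}
\tcc{Confine the error; $M$ stands for the unevaluated matrix $\Id-BA$}
$Z\gets V^TM$, for a probe $V$\;
Find a column basis $\cP$ of $Z$, and $T$ with $Z=Z_{*,\cP}T$\;
$\cJ\gets$ nonzero rows of $M-M_{*,\cP}T$\;
$U_0\gets$ a basis for the columns of $M_{*,\cP}$, after its rows $\cJ$ are
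  set to zero\;
$N\gets[\,U_0\ \ \Id_{*,\cJ}\,]$;\quad
  find $\cH$ such that $X=(AN)_{\cH}$ is invertible\;
Write $X^{-1}(\Id-AB)_{\cH}=\left[\begin{smallmatrix}Y_0\\Y_1\end{smallmatrix}\right]$,
  split as in $N$, and compute only $Y_0$\;
\tcc{Make the error sparse}
$(U,W)\gets\texttt{Deflate}(\Id_{*,\cJ}Y_1,\bar\rho)$;\quad
  set the rows of $U$ outside $\cJ$ to zero\;
$B'\gets B+U_0Y_0+UW$\;
\tcc{Correct the remaining entries}
\For{$b=1,2,4,\dots$ with $b<2n$}{
  $\cJ_b\gets$ nonzero rows of $\Id-B'A$\;
  \lIf{$\cJ_b=\emptyset$}{leave the loop}
  Find $\cH_b$ such that $X_b=A_{\cH_b,\cJ_b}$ is invertible\;
  Interpolate from $X_b^{-1}\bigl(\Id_{\cH_b}V_b-A_{\cH_b}(B'V_b)\bigr)$,
    and add the result to the rows $\cJ_b$ of $B'$\;
  Undo this change in each row where $\Id-B'A$ is still nonzero\;
}
\Return{$B'$}
\end{algorithm}

\begin{theorem}\label{thm:inv}
Fix $\beta\in[0,1]$ and $\epsilon>0$, and let $A$ be invertible. Suppose that
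$A^{-1}-B$ has a decomposition \eqref{eq:split} with
$K=\softoh(n^{1+\beta})$, in which $S$ has at most $r$ nonzero rows or at
most $r$ nonzero columns. Then with high probability $A^{-1}$ can be
computed, without knowledge of the decomposition, with
\[
  \softoh\bigl(n^{\mu(\beta)+\epsilon}+r^\omega\bigr)
\]
operations.
\end{theorem}
\begin{proof}
If $\rho=0$ we may raise it to $1$, by Lemma~\ref{l:K}. Interleave
$\Theta(\log n)$ copies of Algorithm~\ref{a:inv} for each power of two
$\bar\rho\le2n$, on both $(A,B)$ and $(A^T,B^T)$. Return the first candidate
that passes the zero test. As before, it suffices to analyze one copy. So
assume that $\rho\le\bar\rho\le2\rho$ and that $S$ has at most $r$ nonzero
rows. We also assume that every use of Facts~\ref{f:frei} and~\ref{f:ckl}
succeeds.

\emph{First stage.} Deleting $r$ rows of $M=LA+SA$ leaves rank at most
$\rho$. By Lemma~\ref{l:screen} applied to $M^T$, with probability at least
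$1-\delta$ all but $3r$ rows of $M$ lie in the row space of $Z$. Every
vector $x$ in that space satisfies $x=x_{*,\cP}T$. Hence $\#\cJ\le3r$.

The matrix $N$ has independent columns, and there are $w\le d+3r$ of them.
They span a space containing the columns of $M$, and hence those of $E$. So
$E=NY$ for some $Y$. The rows $\cH$ of the equation $ANY=\Id-AB$ show that
$Y=X^{-1}(\Id-AB)_\cH$. Therefore
\[
  E=U_0Y_0+E',\qquad E'=\Id_{*,\cJ}Y_1 .
\]
Since $U_0$ vanishes in the rows $\cJ$, the matrix $E'$ agrees with $E$ in
those rows. It is zero elsewhere.

\emph{Second stage.} Setting rows of $L$ and $S$ to zero does not increase
$\rank L$, $k$ or $\Delta$, so Theorem~\ref{thm:deflate} applies to $E'$.
Clearing the rows of $U$ outside $\cJ$ creates no new errors. Thus, with
probability at least $3/4$, the matrix $D=A^{-1}-B'$ has $\softoh(K)$
nonzero entries, all in at most $3r$ rows.

The black box for $E'$ applies the explicit matrices $B$, $A_\cH$ and
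$X^{-1}$ to a thin matrix one at a time. Every multiplication in the first
two stages has a dimension that is $\softoh(\rho)=\softoh(n^\beta)$. By
Facts~\ref{f:rect} and~\ref{f:ckl} and by \eqref{eq:absorb}, these stages are
within the stated cost.

\emph{Third stage.} The current error $D$ is supported on the rows $\cJ_b$,
so $X_bD_{\cJ_b}=(\Id-AB')_{\cH_b}$. The matrix from which we interpolate is
therefore $D_{\cJ_b}V_b$. By Fact~\ref{f:interp}, the iteration corrects
every row with at most $b$ errors. It leaves every other row either correct
or unchanged. So the loop ends with $B'=A^{-1}$. Moreover, each row in
$\cJ_b$ has more than $b/2$ errors, which gives $b\cdot\#\cJ_b=\softoh(K)$.
By Fact~\ref{f:rect}, the products with $A_{\cH_b}$ and $X_b^{-1}$ cost
$O(n^{\mu(\beta)+\epsilon})$. The rest of an iteration costs
$\softoh(n^2+r^\omega)$, and there are $O(\log n)$ iterations.
\end{proof}

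\section{Spread-out errors in an inverse}\label{sec:spread}

Theorem~\ref{thm:inv} gains nothing when $S$ meets every row and column. We
now treat that case when the number of errors per column is a constant $s$.
It is no harder to consider a system $AX=R$, with $A$ invertible and a
candidate solution $X$. Put
\[
  E=A^{-1}R-X,\qquad Y=R-AX=AE .
\]
Write $a_i$ and $y_c$ for the columns of $A$ and $Y$. If column $c$ has one
error, then $y_c$ is parallel to some $a_i$, and this can be seen after
projecting to two dimensions. If it has more, we first eliminate blocks of
columns of $A$ that cover all the errors but one.

Put $g=\max(4,\lceil n^{2^{1-s}}\rceil)$. After padding $A$ with an identity
block and $R$ and $X$ with zeros, we may assume that $n=g^{2^{s-1}}$. This
increases $n$ by at most a constant factor. For $1\le j\le s$ define
\[
  g_j=g^{2^{s-j}},\qquad m_j=n/g_j,\qquad h_j=2+m_2+\dots+m_j .
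\]
At level $j$ we use $g_j$ blocks of size $m_j$, and we keep $h_j$ rows. Note
that $h_1=2$, that $h_j=O(m_j)$, and that $g_jm_{j-1}=m_j$.

\begin{algorithm}[htbp]
\caption{\texttt{FindSpreadErrors}$(A,R,X,s)$}\label{a:spread}
\SetKwProg{Proc}{procedure}{}{}
\KwIn{$A,R,X\in\F^{n\times n}$ with $A$ invertible, and a constant $s\ge1$}
\KwOut{A list of entries of $E=A^{-1}R-X$}
\lFor{$j=2,\dots,s$}{$\Pi_j\gets$ uniform partition of $\{1,\dots,n\}$ into
  blocks of size $m_j$}
$\Phi\gets$ random $h_s\times n$ matrix\;
\texttt{Visit}$\bigl(s,\emptyset,[\,\Phi A\mid\Phi R-(\Phi A)X\,]\bigr)$\;
\BlankLine
\Proc{\textnormal{\texttt{Visit}$(j,\cK,M)$}}{
  \eIf{$j=1$}{
    Let $\hat a_1,\dots,\hat a_n,\hat y_1,\dots,\hat y_n\in\F^2$ be the
      columns of $M$\;
    Report $E_{i,c}=\alpha$ whenever $\hat y_c=\alpha\hat a_i$ with
      $i\notin\cK$ and $\alpha\ne0$\;
  }{
    \For{each block $\cB\in\Pi_j$}{
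      Use the first $\#(\cB\setminus\cK)$ rows of $M$ to clear the columns
        $\cB\setminus\cK$ in the next $h_{j-1}$ rows\;
      \texttt{Visit}$(j-1,\ \cK\cup\cB,\ \text{those $h_{j-1}$ rows})$\;
    }
  }
}
\end{algorithm}

We call the invocations of \texttt{Visit} in Algorithm~\ref{a:spread}
\emph{nodes}, and those with $j=1$ \emph{leaves}. The number of nodes at
level $j$ is $g_{j+1}\cdots g_s=g_j/g$.

\begin{lemma}\label{l:leaf}
With high probability all the eliminations are possible, and the following
hold at every leaf, for all $i\notin\cK$ and all $c$.
\begin{enumerate}
\item[(a)] The first coordinate of $\hat a_i$ is nonzero.
\item[(b)] For $\alpha\ne0$, we have $\hat y_c=\alpha\hat a_i$ if and only if
  $E_{i,c}=\alpha$ and this is the only nonzero entry of column $c$ of $E$
  outside the rows $\cK$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix the partitions. Write $\Phi^{(u)}$ for the first $u$ rows of $\Phi$, and
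at each node put $\kappa=\#\cK$. We require that:
\begin{itemize}
\item at each node, $\Phi^{(\kappa)}A_{*,\cK}$ is invertible;
\item at each leaf, for $i\notin\cK$, the matrix
  $\Phi^{(\kappa+1)}[\,A_{*,\cK}\ a_i\,]$ is invertible;
\item at each leaf, for $i\notin\cK$ and every $c$, the map
  $\Phi^{(\kappa+2)}$ is injective on the span of $A_{*,\cK}$, $a_i$ and
  $y_c$.
\end{itemize}
Each requirement follows from the nonvanishing of one minor, which is a
polynomial of degree at most $n$ in the entries of $\Phi$. Because $A$ is
invertible, a suitable choice of $\Phi$ that selects independent rows shows
that this polynomial is nonzero. There are $O(n^3)$ requirements. If the
entries of $\Phi$ come from a set of size $n^{O(1)}$, then all of them hold
with high probability, by the Schwartz--Zippel lemma.

By induction, the matrix at a node consists of rows
$\kappa+1,\dots,\kappa+h_j$ of $\Phi[\,A\mid Y\,]$, each reduced by the unique
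combination of the first $\kappa$ rows that clears the columns $\cK$. The
pivot block for a child is invertible, since its determinant is, up to sign,
the quotient of two minors from the first requirement. The second
requirement gives (a) in the same way.

At a leaf, $\hat y_c-\alpha\hat a_i$ is zero exactly when
$\Phi^{(\kappa+2)}(y_c-\alpha a_i)$ lies in the column space of
$\Phi^{(\kappa+2)}A_{*,\cK}$. By the third requirement, this is equivalent to
$y_c-\alpha a_i$ lying in the column space of $A_{*,\cK}$. Multiplying by
$A^{-1}$ gives (b).
\end{proof}

\begin{theorem}\label{thm:spread}
Fix $s\ge1$ and $\epsilon>0$. Let $A,R,X\in\F^{n\times n}$ with $A$
invertible. Then $O(\log n)$ runs of Algorithm~\ref{a:spread} use
\[
  O\bigl(n^{\mu(1-2^{1-s})+\epsilon}\bigr)
\]
operations. With high probability they report only true entries of
$E=A^{-1}R-X$, and they report all the nonzero entries in each column that
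has at most $s$ of them.
\end{theorem}
\begin{proof}
By Lemma~\ref{l:leaf}, all reports are true. Now fix an entry
$E_{i,c}\ne0$ in a column with at most $s$ nonzero entries. Assign the other
error positions of this column to distinct levels among $2,\dots,s$. At each
assigned level choose the block that contains the assigned position. At each
other level choose any block that avoids $i$. The resulting leaf reports
$E_{i,c}$, unless $i$ lies in one of the chosen blocks. This has probability
at most $\sum_{j\ge2}1/g_j<2/g\le1/2$. So $O(\log n)$ runs find all such
entries with high probability.

We turn to the cost of one run. The matrix at the root needs three products
of an $O(n/g)\times n$ matrix by an $n\times n$ matrix. Since
$n/g=n^{1-2^{1-s}}$, these are within the bound.

At a node of level $j\ge2$, each of the $g_j$ eliminations is a left
multiplication by an $h_{j-1}\times h_j$ matrix, which we find with
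$O(m_j^\omega)$ operations. Stacking all these matrices gives only
$g_jh_{j-1}=O(m_j)$ rows. We therefore apply them together, as one product
with dimensions $O(m_j)$, $O(m_j)$ and $2n$. The node costs
$O(g_jm_j^\omega)$, and the whole level costs
\[
  O\Bigl(\frac{g_j}{g}\cdot g_jm_j^\omega\Bigr)
  =O\Bigl(\frac{n^\omega}{g}\,g_j^{2-\omega}\Bigr)=O(n^\omega/g).
\]
This is within the bound, because
$\mu(1)-2^{1-s}\le\mu(1-2^{1-s})$ by Fact~\ref{f:rect}.

At a leaf, let $z_i$ be the second coordinate of $\hat a_i$ divided by the
first, for $i\notin\cK$. Form the same ratio for each $\hat y_c$ whose first
coordinate is nonzero. We must find equal ratios, and by Lemma~\ref{l:leaf}
each $c$ has at most one match. Evaluate $\prod_{i\notin\cK}(z-z_i)$ at all
the ratios of the $\hat y_c$ to see which have a match. Then, for each binary
digit, evaluate the product over those $i$ in which that digit is $1$. This
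reads off the matching index. With product trees and fast multipoint
evaluation \citep{BM75}, a leaf costs $\softoh(n)$. All the leaves together
cost $\softoh(n^2/g)$.
\end{proof}

\begin{cor}\label{cor:spread}
Fix $s\ge1$ and $\epsilon>0$, and let $A$ be invertible. Suppose that
$E=A^{-1}-B$ has at most $s$ nonzero entries in each row, or at most $s$ in
each column, or at most $s(u+v)/2$ in each $u\times v$ submatrix. Then with
high probability $E$ can be computed with
$O(n^{\mu(1-2^{1-s})+\epsilon})$ operations.

The last condition holds with probability $1-O(1/n)$ if the errors lie in
positions marked independently with probability $c/n$, where $c$ is a
constant and $s\ge\max(4,16c)$.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:spread} with $R=\Id$, to both $(A,B)$ and $(A^T,B^T)$.
Correcting the reported entries clears every row and column that has at most
$s$ errors, and creates no new ones. This settles the first two cases.

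In the third case, suppose that $\ell$ rows and columns in total contain
errors. There are at most $s\ell/2$ errors, each in one row and one column.
So at most $s\ell/(s+1)$ of these rows and columns have more than $s$
errors. The condition persists as errors are removed, and $O(\log n)$
repetitions therefore remove them all.

For random positions, a fixed submatrix with $u+v=\ell$ has at most
$c\ell^2/(4n)$ marks in expectation. It has at least $s\ell/2$ marks with
probability at most
$(ec\ell/(2sn))^{s\ell/2}\le(e\ell/(32n))^{2\ell}$. There are at most
$(2en/\ell)^\ell$ such submatrices. The product of these two bounds is at
most $(\ell/(25n))^\ell$, and its sum over $1\le\ell\le2n$ is $O(1/n)$.
\end{proof}

Finally, convexity gives $\mu(1-2^{1-s})\le\mu(1)-2^{1-s}(\mu(1)-2)$. So for
every constant $s$ this is polynomially faster than inverting $A$, unless
$\mu(1)=2$.

\end{document}
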